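\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\HH}{\underline{\mathcal{H}}}
\newcommand{\XX}{\underline{X}}
\newcommand{\xx}{\underline{\bm{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbb{E}_{\xx}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hk}{\hat{k}}
\newcommand{\hn}[1]{\|#1\|_{\HH}}

\title{A Short Proof of Learning Rates in hyper-RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the learning rate of Liu, Shi, Huang, Yang and Suykens for support vector regression (SVR) in a hyper-reproducing kernel Hilbert space (hyper-RKHS), where the samples are dependent pairs and the outputs are unbounded. The original proof truncates the outputs and the estimator at a level that grows with the sample size. We show instead, by distinguishing two cases, that the negative excess loss satisfies an exponential moment bound whose constants do not depend on the size of the predictor. Markov's inequality and a union bound then finish the proof. Under the same assumptions, the resulting rate is slightly stronger: the arbitrarily small loss in the exponent disappears, and the power index is at least as large.
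\end{abstract}

\noindent{\bf Keywords:} hyper-RKHS, support vector regression, learning rates, pairwise samples, unbounded outputs

\section{Introduction}

A kernel method searches for a predictor in a reproducing kernel Hilbert space (RKHS), so its performance depends on the choice of the kernel. \citet{ong2005} proposed to learn the kernel itself in a hyper-RKHS, a space of functions of pairs of inputs. Given inputs $\bm x_1,\dots,\bm x_m$ and a matrix of similarities $y_{ij}$, one fits a function $k$ with $k(\bm x_i,\bm x_j)\approx y_{ij}$ by regularized regression, and then evaluates it on new pairs.

\citet{liu2021} analyzed this procedure. Their main theorem, the first theorem of their Section~3.3 and the subject of their Section~4 and Appendix~A, is a learning rate for SVR. It has to deal with two features of the problem. First, the $m^2$ samples are dependent. Second, neither the outputs nor the estimator are uniformly bounded, whereas the Bernstein inequality used there requires bounded variables. The second feature accounts for much of the work. Projecting the estimator onto an interval can increase its loss at outputs outside that interval. One must therefore truncate the outputs too, estimate the resulting error, and carry a growing truncation level through every bound. This suggests a question:
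\begin{center}
\emph{Can the learning rate be proved without truncating the outputs or the estimator?}
\end{center}
It can. For the estimator, we only need to know that a bad predictor is unlikely to have a \emph{small} empirical loss. Where a predictor is near the target, its excess loss is bounded, whatever the output. Where it is far from the target, its excess loss is typically large and positive, which only helps. This observation leads to two contributions.

In terms of the proof, Section~\ref{sec:proof} and Appendix~\ref{app:proofs} derive the theorem from the inequalities of H\"older, Jensen and Markov. No result from learning theory or empirical process theory is quoted.

In terms of the result, Section~\ref{sec:main} states a bound that contains the original one for all admissible parameters, with the same dependence on the confidence level and without the factor $m^{\epsilon}$.

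The model is recalled in Section~\ref{sec:model}. Earlier work, including the origin of each borrowed idea, is discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:krr}, which the main proof does not use, treats the companion statement for the squared loss.

\section{Learning in hyper-RKHS}\label{sec:model}

Let $X$ be a compact metric space, and write $\xx=(\bm x,\bm x')$ for a point of $\XX=X\times X$.

\begin{definition}[hyper-RKHS, \citealp{ong2005}]
A hyper-kernel is a positive definite kernel $\underline{k}$ on $\XX$ such that every section $\underline{k}(\xx,\cdot)$ is a symmetric positive definite kernel on $X$. Its RKHS $\HH$ is called a hyper-RKHS.
\end{definition}

As in \citet{liu2021}, $\underline{k}$ is continuous. The reproducing property then gives $\HH\subset C(\XX)$ and
\begin{equation}\label{eq:sup}
\|k\|_\infty\le \G\hn{k}\quad\text{for all }k\in\HH,\qquad \G:=\sup_{\xx}\sqrt{\underline{k}(\xx,\xx)}<\infty .
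\end{equation}
Let $|\zeta|_\varepsilon=\max\{|\zeta|-\varepsilon,0\}$ be the $\varepsilon$-insensitive loss. For $\lambda>0$ and $\varepsilon\ge0$, the SVR estimator is
\begin{equation}\label{eq:svr}
\hk=k^{(\varepsilon)}_{\bm z,\lambda}:=\argmin_{k\in\HH}\bigg\{\frac1{m^2}\sum_{i,j=1}^m\big|y_{ij}-k(\bm x_i,\bm x_j)\big|_\varepsilon+\lambda\hn{k}^2\bigg\}.
\end{equation}

\section{Generalization Properties of SVR in hyper-RKHS}\label{sec:main}

The setting and the assumptions in this section are those of \citet{liu2021}.

\subsection{Problem Settings and Notations}

Let $\rho$ be a probability measure on $\XX\times\mathbb{R}$ with marginal $\rho_X\otimes\rho_X$ on $\XX$ and conditional distributions $\rho(\cdot|\xx)$. We write $\E$ for expectation and $\Ex$ for integration against $\rho(\cdot|\xx)$. For $0<p\le\infty$, $\|\cdot\|_p$ denotes the (quasi-)norm of $L^p(\rho_X\otimes\rho_X)$.

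The samples are $\bm z_{ij}=(\bm x_i,\bm x_j,y_{ij})$, $1\le i,j\le m$. The $\bm x_i$ are independent with law $\rho_X$, and $y_{ij}$ has conditional law $\rho(\cdot|(\bm x_i,\bm x_j))$. As in the concentration lemma of \citet[Section~4.2]{liu2021}, samples with no index in common are independent:
\begin{equation}\label{eq:indep}
\bm z_{i_1j_1},\dots,\bm z_{i_nj_n}\ \text{ are i.i.d.\ with law }\rho\ \text{ whenever }i_1,j_1,\dots,i_n,j_n\text{ are distinct}.
\end{equation}
The main proof uses nothing else about the sample. In particular, it allows $y_{ij}=y_{ji}$, and outputs computed from two i.i.d.\ labeled examples.

The risk is $\mathcal{E}(k)=\E|y-k(\xx)|$. The target $k_\rho(\xx)$ is a median of $\rho(\cdot|\xx)$, and we assume $|k_\rho|\le M^*$ for some $M^*\ge1$. The error is measured after the projection
\[
\pi_{M^*}(k)=\max\{-M^*,\min\{k,M^*\}\}.
\]

\subsection{Definitions and Assumptions}

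\begin{definition}[moment hypothesis]\label{def:moment}
For some $M\ge1$ and $c>0$,
\begin{equation}\label{eq:moment}
\Ex|y|^\ell\le c\,\ell!\,M^\ell\qquad\text{for all integers }\ell\ge1\text{ and all }\xx\in\XX .
\end{equation}
\end{definition}

\begin{definition}[noise condition]\label{def:noise}
Let $0<p\le\infty$ and $1<q<\infty$. The measure $\rho$ has a median of $p$-average type $q$ if there are functions $a:\XX\to(0,1]$ and $b:\XX\to(0,\infty)$ with $(ba^{q-1})^{-1}\in L^p$ such that, at every $\xx$ and for all $0\le\nu\le a$,
\begin{equation}\label{eq:noise}
\rho\big((k_\rho-\nu,k_\rho)\,\big|\,\xx\big)\ge b\nu^{q-1},\qquad
\rho\big((k_\rho,k_\rho+\nu)\,\big|\,\xx\big)\ge b\nu^{q-1}.
\end{equation}
\end{definition}

A median satisfying \eqref{eq:noise} is the only median, so nothing is lost by stating the condition at $k_\rho$.

\begin{definition}[regularization error]\label{def:approx}
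For some $0<r\le1$ and $C_0>0$,
\begin{equation}\label{eq:approx}
D(\lambda):=\inf_{k\in\HH}\big\{\mathcal{E}(k)-\mathcal{E}(k_\rho)+\lambda\hn{k}^2\big\}\le C_0\lambda^r\qquad\text{for all }\lambda>0 .
\end{equation}
\end{definition}

\begin{definition}[capacity condition]\label{def:cover}
Let $\mathcal{B}_R=\{k\in\HH:\hn{k}\le R\}$, and let $\mathscr{N}(S,\eta)$ be the least number of balls of radius $\eta$ in $C(\XX)$ that cover $S$. For some $s>0$ and $C_s>0$,
\begin{equation}\label{eq:cover}
\log\mathscr{N}(\mathcal{B}_1,\eta)\le C_s\eta^{-s}\qquad\text{for all }\eta>0 .
\end{equation}
\end{definition}

\subsection{Main Results}

With the convention $p/(p+1)=1$ for $p=\infty$, put
\[
p^*=\frac{pq}{p+1},\qquad \theta=\min\Big\{\frac2q,\frac p{p+1}\Big\}\in(0,1].
\]
Throughout, $C$ denotes a constant that is independent of $m$ and $\delta$ and may change at each occurrence.

\begin{theorem}\label{thm:main}
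Assume $|k_\rho|\le M^*$ and the conditions in Definitions~\ref{def:moment}--\ref{def:cover}. Let $\lambda=m^{-\alpha}$ and $\varepsilon=m^{-\gamma}$, where $0<\alpha\le1$, $\alpha s<1$ and $\alpha r\le\gamma\le\infty$. Then for every $0<\delta<1$, with probability at least $1-\delta$,
\[
\big\|\pi_{M^*}(\hk)-k_\rho\big\|_{p^*}\le C\Big(\log\frac4\delta\Big)^{1/q}m^{-\Theta^*/q},
\qquad
\Theta^*=\min\Big\{\alpha r,\ \frac{1-\alpha s}{2+s-\theta}\Big\}.
\]
\end{theorem}

\begin{corollary}[the main theorem of \citealp{liu2021}]\label{cor:liu}
In Theorem~\ref{thm:main}, replace the condition $\alpha s<1$ by $\alpha<\frac{1+s}{s(2+s-\theta)}$, and let
\[
\Theta=\min\Big\{\alpha r,\ \frac{1+\alpha r-\alpha}{2-\theta},\ \frac1{2+s-\theta}-\frac{\alpha s}{1+s}\Big\}.
\]
Then for all $0<\epsilon<\Theta/q$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\big\|\pi_{M^*}(\hk)-k_\rho\big\|_{p^*}\le C\Big(\log\frac4\delta\Big)^{1/q}m^{\epsilon-\Theta/q}.
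\]
\end{corollary}

\begin{proof}
Since $1+s\le2+s-\theta$, we have $\alpha s<1$ and $\frac1{2+s-\theta}-\frac{\alpha s}{1+s}\le\frac{1-\alpha s}{2+s-\theta}$. Hence $\Theta\le\Theta^*$.
\end{proof}

\noindent{\bf Remark:} The index $\Theta^*$ can be strictly larger than $\Theta$. For $r=s=1$ and $\alpha=\theta=1/2$, it is $1/5$ instead of $3/20$. We do not claim that it is optimal.

\medskip
\noindent{\bf Remark:} \citet{liu2021} also state a bound for kernel ridge regression, and omit its proof. Appendix~\ref{app:krr} shows that this bound fails as printed, and proves it with the power index halved.

\section{Framework of Proofs}\label{sec:proof}

For a bounded measurable function $k$ on $\XX$, write $u=y-k_\rho(\xx)$ for the noise and $v=k(\xx)-k_\rho(\xx)$ for the prediction error. The excess loss is
\[
g_k(\xx,y)=|u-v|-|u|,\qquad\text{so that}\quad \E g_k=\mathcal{E}(k)-\mathcal{E}(k_\rho).
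\]
We measure the quality of $k$ by
\[
\Delta(k)=\E\big[w\,\phi_k^q\big],\qquad\text{where}\quad \phi_k=\min\{|v|,1\},\quad w=\frac2q\,b\,a^{q-1}.
\]
The two intervals in \eqref{eq:noise} are disjoint, so $w\le1/q$. Hence $W:=\|1/w\|_p$ lies in $[1,\infty)$, and
\begin{equation}\label{eq:lip}
|g_k-g_{k'}|\le\|k-k'\|_\infty,\qquad |\Delta(k)-\Delta(k')|\le\|k-k'\|_\infty .
\end{equation}
The first proposition is the calibration argument of \citet{steinwart2011}, applied to $\phi_k$ so that the size of $k$ plays no role. It is proved in Appendix~\ref{app:compare}.

\begin{proposition}\label{prop:compare}
For every bounded measurable $k$,
\[
\Ex g_k\ge w\phi_k^q,\qquad \|\phi_k\|_{p^*}^q\le W\Delta(k),\qquad \E\phi_k^2\le W\Delta(k)^\theta .
\]
In particular, $0\le\Delta(k)\le\E g_k$.
\end{proposition}

\subsection{Deterministic Estimates}

For $m\ge2$, denote the off-diagonal sample mean of a function $\xi$ by
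\[
U\xi=\frac1{m(m-1)}\sum_{i\ne j}\xi(\bm z_{ij}).
\]
We need two facts about the estimator, and both hold for every sample. They are proved in Appendix~\ref{app:det}, where the regularizer absorbs the diagonal terms of \eqref{eq:svr}.

\begin{proposition}\label{prop:det}
Let $m\ge2$ and $\lambda\ge1/m$. Then $\hn{\hk}\le\G/\lambda$, and for every $k\in\HH$,
\[
Ug_{\hk}\le Ug_k+2\varepsilon+4\lambda\hn{k}^2+2\lambda\G^2 .
\]
\end{proposition}

\subsection{Estimate Exponential Moments}

The dependence between pairs is handled by the averaging argument of \citet[Section~5]{hoeffding1963}.

\begin{lemma}\label{lem:hoeffding}
Let $m\ge2$, $t>0$, and let $\xi$ be a measurable function with $\E e^{\xi}<\infty$. With probability at least $1-e^{-t}$,
\[
U\xi\le\log\E e^{\xi}+\frac{3t}{m}.
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor m/2\rfloor\ge m/3$. Then $nU\xi$ is the average, over all permutations $\sigma$ of $\{1,\dots,m\}$, of the sums $\sum_{\ell=1}^n\xi(\bm z_{\sigma(2\ell-1)\sigma(2\ell)})$. By \eqref{eq:indep}, each sum has i.i.d.\ terms. Convexity of the exponential gives $\E e^{nU\xi}\le(\E e^{\xi})^n$, and Markov's inequality gives the claim.
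\end{proof}

It remains to bound the exponential moments of $g_k$. By \eqref{eq:moment},
\[
\Ex e^{2|u|/B}\le e^{2M^*/B}\Big(1+c\sum_{\ell\ge1}(2M/B)^\ell\Big),
\]
and the right side tends to $1$ as $B\to\infty$. We can thus fix a constant $B\ge4$, depending only on $c$, $M$ and $M^*$, such that
\begin{equation}\label{eq:B}
\Ex e^{2|u|/B}\le e^{1/2}\qquad\text{for all }\xx\in\XX .
\end{equation}
The next proposition is the key step. Its proof, in Appendix~\ref{app:mgf}, expands the exponential where $|v|\le B$ and uses $g_k\ge|v|-2|u|$ where $|v|>B$.

\begin{proposition}\label{prop:mgf}
Let $K=2B^2W$, $0<\tau\le1$ and $0<h\le\tau^{1-\theta}/K$. For every bounded measurable $k$,
\begin{equation}\label{eq:lower}
\log\E e^{-hg_k}\le\frac h2\big(\tau-\Delta(k)\big).
\end{equation}
If in addition $h\|k-k_\rho\|_\infty\le1$, then
\begin{equation}\label{eq:upper}
\log\E e^{hg_k}\le h\big(\tau+5\,\E g_k\big).
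\end{equation}
\end{proposition}

Inequality \eqref{eq:lower} places no restriction on $\|k\|_\infty$, so it applies to the whole ball in which $\hk$ lies. Inequality \eqref{eq:upper} is needed for only one function.

\subsection{Derive Convergence Rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error never exceeds $2M^*$, so we may assume $m\ge2$. Put $t=\log(4/\delta)\ge1$ and $\tau=m^{-\Theta^*}$. The two entries of $\Theta^*$ give, respectively,
\begin{equation}\label{eq:tau}
\max\{\varepsilon,1/m\}\le\lambda^r\le\tau\le1
\qquad\text{and}\qquad
1\le(\lambda\tau)^{-s}\le m\tau^{2-\theta}.
\end{equation}
Also $1/m\le\lambda\le\tau$, because $\alpha\le1$ and $r\le1$.

\smallskip
\emph{Step 1: the estimator has a small empirical excess loss.}
By \eqref{eq:approx}, there is a non-random $k_\lambda\in\HH$ with
\[
\E g_{k_\lambda}+\lambda\hn{k_\lambda}^2\le2C_0\tau .
\]
Both terms are nonnegative, so $\hn{k_\lambda}^2\le2C_0m\tau$. Since $m\tau\ge1$, \eqref{eq:sup} gives $\|k_\lambda-k_\rho\|_\infty\le K'm\tau$ with $K'=K+M^*+\G\sqrt{2C_0}$. Take $h=1/(K'm\tau)$, which is at most $\tau^{1-\theta}/K$ by \eqref{eq:tau}. Lemma~\ref{lem:hoeffding} for $\xi=hg_{k_\lambda}$ and \eqref{eq:upper} show that, with probability at least $1-e^{-t}$,
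\[
Ug_{k_\lambda}\le\tau+5\,\E g_{k_\lambda}+3K't\tau\le Ct\tau .
\]
On this event, Proposition~\ref{prop:det} with $k=k_\lambda$ yields $Ug_{\hk}\le Ct\tau$.

\smallskip
\emph{Step 2: a small empirical excess loss forces a small error.}
By \eqref{eq:cover} and \eqref{eq:tau}, the ball $\mathcal{B}_{\G/\lambda}$ has a non-random $\tau$-net $S\subset C(\XX)$ with
\[
\log|S|\le C_s\G^s(\lambda\tau)^{-s}\le Cm\tau^{2-\theta}.
\]
Now take $h=\tau^{1-\theta}/K$. For each $k\in S$, apply Lemma~\ref{lem:hoeffding} to $\xi=-hg_k$, with $t+\log|S|$ in place of $t$. By \eqref{eq:lower}, \eqref{eq:tau} and a union bound, with probability at least $1-e^{-t}$,
\[
\Delta(k)\le2\,Ug_k+\tau+\frac{6K(t+\log|S|)}{m\tau^{1-\theta}}\le2\,Ug_k+Ct\tau\qquad\text{for all }k\in S .
\]
By Proposition~\ref{prop:det}, $\hk$ is within $\tau$ of a member of $S$. On this event, \eqref{eq:lip} therefore gives $\Delta(\hk)\le2\,Ug_{\hk}+Ct\tau$.

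\smallskip
Together, the two steps give $\Delta(\hk)\le Ct\tau$ with probability at least $1-2e^{-t}\ge1-\delta$. Finally,
\[
|\pi_{M^*}(\hk)-k_\rho|\le\min\{|\hk-k_\rho|,\,2M^*\}\le2M^*\phi_{\hk},
\]
so Proposition~\ref{prop:compare} gives $\|\pi_{M^*}(\hk)-k_\rho\|_{p^*}\le2M^*\big(W\Delta(\hk)\big)^{1/q}\le C(t\tau)^{1/q}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The closest work is the proof in \citet{liu2021}, which is the only earlier proof of Corollary~\ref{cor:liu} that we know. It adapts to pairs the analysis of SVR by \citet{xiang2012} and the treatment of unbounded outputs by \citet{shi2014}. Like that proof, ours averages over permutations, compares the estimator with a fixed approximant, and uses a net. Table~\ref{tab:compare} shows what becomes of the other ingredients.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
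\smallskip
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\toprule
\citet{liu2021} & This paper\\
\midrule
Comparison inequality and variance bound (quoted) & Proved directly (Proposition~\ref{prop:compare})\\[2pt]
Error decomposition for the projected estimator, and a probabilistic bound on the norm of $\hk$ & Two deterministic inequalities (Proposition~\ref{prop:det})\\[2pt]
Ratio form of Bernstein's inequality, and two sample error estimates, each requiring a bound on the root of an equation & Markov's inequality (Lemma~\ref{lem:hoeffding}) and one computation (Proposition~\ref{prop:mgf})\\[2pt]
Bound on the output truncation error (quoted) & Not needed\\[2pt]
Tuning of a truncation level and a moment order & Not needed\\
\bottomrule
\end{tabular}
\end{table}

Deriving fast rates from exponential moments of the negative excess loss is an established method; see \citet{zhang2006}, \citet{vanerven2015} and \citet{grunwald2020}. In the terminology of the last two papers, \eqref{eq:lower} is a $v$-central condition with an extra negative term. The use of $\Delta$ is related to the witness condition of \citet{grunwald2020}, which asks that a bad predictor be detectable without its rare, very large losses. Some such device is needed here: a tall narrow spike in $k-k_\rho$ makes $\E g_k$ large while $\E e^{-hg_k}$ stays near $1$, so $\Delta(k)$ cannot be replaced by $\E g_k$ in \eqref{eq:lower}. Proposition~\ref{prop:compare} follows \citet{steinwart2011}, Lemma~\ref{lem:hoeffding} is due to \citet{hoeffding1963}, and the bound $\hn{\hk}\le\G/\lambda$ is standard for Lipschitz losses \citep{christmann2009}. Our contribution is the two-case proof of Proposition~\ref{prop:mgf}, and the observation that it makes the truncation analysis unnecessary.

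Another line of work on pairwise learning, going back to \citet{clemencon2008}, uses the Hoeffding decomposition and bounds for degenerate $U$-processes. These tools can give sharper rates, but they are heavier, and the results are stated under different assumptions. \citet{lei2023} require a loss that can be truncated at a fixed level and is then bounded. \citet{zhou2023} consider uniformly bounded hypothesis spaces, and the main theorem of \citet{therezien2026} on pairwise quantile regression concerns bounded VC classes. For independent samples, \citet{chinot2019} allows heavy-tailed outputs by means of convex localization and a local Bernstein condition.

\section{Conclusion}\label{sec:conclusion}

The learning rate of SVR in hyper-RKHS follows from a bound on the exponential moments of the excess loss, combined with Hoeffding's averaging and one net. Since the bound for the lower tail holds for predictors of any size, no growing truncation level is needed, and the factor $m^\epsilon$ that it caused disappears.

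\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

\begin{proof}
Fix $\xx$. Replacing $(u,v)$ by $(-u,-v)$ if necessary, assume $v\ge0$. Then
\[
g_k=\int_0^v\big(2\cdot\mathbf{1}_{\{u<\nu\}}-1\big)\,d\nu .
\]
We have $\rho(u\le0\,|\,\xx)\ge1/2$ because $k_\rho$ is a median. Since $a\le1$, applying \eqref{eq:noise} at $a\nu$ for $\nu\le1$ gives
\[
\Ex g_k\ge2\int_0^v\rho(0<u<\nu\,|\,\xx)\,d\nu\ge2\int_0^{\phi_k}b\,(a\nu)^{q-1}\,d\nu=w\phi_k^q .
\]
Next, H\"older's inequality with $\frac{p+1}p=\frac1p+1$ gives
\[
\|\phi_k\|_{p^*}^q=\|\phi_k^q\|_{p/(p+1)}\le\|1/w\|_p\,\|w\phi_k^q\|_1=W\Delta(k).
\]
Finally, $q\theta=\min\{2,p^*\}$, $\phi_k\le1$ and $W\ge1$, so
$\E\phi_k^2\le\E\phi_k^{q\theta}\le\|\phi_k\|_{p^*}^{q\theta}\le W\Delta(k)^\theta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

\begin{proof}
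The loss is $1$-Lipschitz. Comparing $\hk$ with $0$ in \eqref{eq:svr} thus gives $\lambda\hn{\hk}^2\le\|\hk\|_\infty\le\G\hn{\hk}$, which is the first claim. Comparing $\hk$ with $k$ and using $|\zeta|-\varepsilon\le|\zeta|_\varepsilon\le|\zeta|$ gives
\[
\frac1{m^2}\sum_{i,j=1}^m(g_{\hk}-g_k)(\bm z_{ij})\le\varepsilon+\lambda\hn{k}^2-\lambda\hn{\hk}^2 .
\]
The $m$ diagonal terms contribute to the left side an amount of absolute value at most
\[
\frac1m\|\hk-k\|_\infty\le\lambda\G\big(\hn{\hk}+\hn{k}\big)\le\lambda\big(\hn{\hk}^2+\hn{k}^2+\G^2\big).
\]
Hence $\frac{m-1}m(Ug_{\hk}-Ug_k)\le\varepsilon+2\lambda\hn{k}^2+\lambda\G^2$, and the claim follows from $\frac m{m-1}\le2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mgf}}\label{app:mgf}

\begin{proof}
Fix $\xx$. Since $hB\le1$, Jensen's inequality and \eqref{eq:B} give
\[
\Ex e^{2h|u|}\le e^{hB/2},\qquad 2\,\Ex|u|\le B/2 .
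\]
We use $e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le1$, and the triangle inequalities $|g_k|\le|v|$ and $g_k\ge|v|-2|u|$.

\smallskip
\emph{Case $|v|\le B$.} Here $|g_k|\le B\phi_k$, so $|hg_k|\le1$ and
\[
\Ex e^{\pm hg_k}\le1\pm h\,\Ex g_k+h^2B^2\phi_k^2 .
\]

\emph{Case $|v|>B$.} Here $g_k\ge B-2|u|$, so
\[
\Ex e^{-hg_k}\le e^{-hB}\,\Ex e^{2h|u|}\le e^{-hB/2}\le1-hB/4\le1-h .
\]
Moreover $\Ex g_k\ge|v|-B/2\ge|v|/2$. So if $h|v|\le1$, then
\[
\Ex e^{hg_k}\le e^{h|v|}\le1+2h|v|\le1+4h\,\Ex g_k .
\]

By Proposition~\ref{prop:compare}, $0\le w\phi_k^q\le\min\{1,\Ex g_k\}$. Integrating over $\xx$, the two cases therefore give
\[
\E e^{-hg_k}\le1-h\Delta(k)+h^2B^2\,\E\phi_k^2,
\qquad
\E e^{hg_k}\le1+4h\,\E g_k+h^2B^2\,\E\phi_k^2,
\]
the second under the additional assumption. Proposition~\ref{prop:compare} and the bound on $h$ also give
\[
hB^2\,\E\phi_k^2\le\tfrac12\tau^{1-\theta}\Delta(k)^\theta\le\tfrac12\big(\tau+\Delta(k)\big).
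\]
Both claims now follow from $\log(1+\zeta)\le\zeta$ and $\Delta(k)\le\E g_k$.
\end{proof}

\section{The Squared Loss}\label{app:krr}

In this appendix, $\hk$, $\mathcal{E}$ and $D(\lambda)$ are defined with the squared loss, and $k_\rho$ is the conditional mean. Assume $|k_\rho|\le M^*$, \eqref{eq:moment}, \eqref{eq:approx} and \eqref{eq:cover}. Let $\lambda=m^{-\alpha}$ with $0<\alpha\le1$ and $\alpha<\frac{1+s}{s(2+s)}$. Consider the assertion that, for all small $\epsilon>0$ and all $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:krr}
\|\pi_{M^*}(\hk)-k_\rho\|_2\le C_\epsilon\log\frac4\delta\;m^{\epsilon-\kappa\Theta_2},
\qquad
\Theta_2=\min\Big\{\alpha r,\ \frac1{2+s}-\frac{\alpha s}{1+s}\Big\}.
\end{equation}
The second theorem in Section~3.3 of \citet{liu2021} states this with $\kappa=1$.

\begin{proposition}
Assertion \eqref{eq:krr} holds for $\kappa=1/2$, and fails in general for every $\kappa>1/2$.
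\end{proposition}

\begin{proof}
\emph{Failure for $\kappa>1/2$.}
Let $X=\{0\}\cup\{1/j:j\ge1\}$ and $\rho_X(\{1/j\})=\frac1{j(j+1)}$. Let $e_j$ be the indicator of the point $(1/j,1/j)$. Then $\underline{k}=\sum_j4^{-j}e_j\otimes e_j$ is a continuous hyper-kernel, and $\hn{\sum_j\beta_je_j}^2=\sum_j4^j\beta_j^2$. On the unit ball $|\beta_j|\le2^{-j}$, so $\log\mathscr{N}(\mathcal{B}_1,\eta)=O(\log^2(1/\eta))$ as $\eta\to0$, and \eqref{eq:cover} holds with $s=1$.

Take $k_\rho=\sum_j\beta_j^*e_j$ with $\beta_j^*=2^{-j}/j$, and add independent standard Gaussian noise. Since $k_\rho\in\HH$, the assumptions hold with $r=M^*=1$. For $\alpha=1/8$ we have $\Theta_2=1/8$. The minimization separates over coordinates and gives
\[
\hat\beta_j=\frac{P_j\beta_j^*+N_j}{P_j+4^j\lambda},
\]
where $P_j\le1$ is the fraction of sample pairs equal to $(1/j,1/j)$, and $N_j$ is $m^{-2}$ times the sum of their noises. Let $m\ge2$ and $j=\lceil\log_4(1/\lambda)\rceil$. With probability at least $1/2$ we have $N_j\le0$, hence $\hat\beta_j\le\beta_j^*/2$, and so
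\[
\|\pi_{M^*}(\hk)-k_\rho\|_2\ge\frac{\beta_j^*}{2j(j+1)}\ge\frac{m^{-\Theta_2/2}}{C(\log m)^3}.
\]
For $\kappa>1/2$, this contradicts \eqref{eq:krr} with $\delta=1/4$, small $\epsilon$ and large $m$.

\smallskip
\emph{Validity for $\kappa=1/2$.}
Let $m\ge2$. Now $g_k=v^2-2uv$ and $\Ex u=0$. Fix $B$ as in \eqref{eq:B}. The inequalities $e^\zeta\le1+\zeta+\frac12\zeta^2e^{|\zeta|}$ and $\frac12u^2\le B^2e^{|u|/B}$ give $\Ex e^{\mu u}\le e^{2B^2\mu^2}$ for $|\mu|\le1/B$. If $A\ge\max\{1,\|k-k_\rho\|_\infty\}$ and $h=(4BA)^{-2}$, it follows that
\[
\Ex e^{-hg_k}\le e^{-hv^2/2}\le1-hv^2/4,\qquad \Ex e^{hg_k}\le e^{3hv^2/2}\le1+3hv^2 .
\]
By Lemma~\ref{lem:hoeffding}, for every $t>0$, each of the bounds
\begin{equation}\label{eq:krrtails}
\|k-k_\rho\|_2^2\le4\,Ug_k+\frac{CA^2t}m,\qquad Ug_k\le3\|k-k_\rho\|_2^2+\frac{CA^2t}m
\end{equation}
holds with probability at least $1-e^{-t}$, where $C$ depends only on $B$.

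Put $t=\log(4/\delta)$, $\tau=m^{-\Theta_2}$ and $L=M^*+B(t+2\log m)$. Then $1/m\le\lambda\le\lambda^r\le\tau$ and $(\lambda\tau)^{-s}\le m\tau$. It suffices to bound the error by $CL\sqrt\tau$. This is trivial if $L\sqrt\tau>1$. Otherwise $t\le L\le\tau^{-1/2}\le m\tau$, since $\Theta_2\le1/2$. We intersect three events, each of probability at least $1-e^{-t}$.

First, choose $k_\lambda$ as in the proof of Theorem~\ref{thm:main}, so that $\|k_\lambda\|_\infty^2\le Cm\tau$. The second bound in \eqref{eq:krrtails} gives $Ug_{k_\lambda}\le Ct\tau$.

Second, all $|y_{ij}|\le L$, by \eqref{eq:B} and a union bound. Then comparison with $0$ gives $\hn{\hk}\le L/\sqrt\lambda\le L/\lambda$, and no residual of $f=\pi_L(\hk)$ exceeds that of $\hk$ in absolute value. Comparing with $k_\lambda$ and dropping the nonnegative diagonal losses of $f$, we get
\[
Ug_f\le Ug_{k_\lambda}+2\lambda\hn{k_\lambda}^2+\frac2m\big(L+\|k_\lambda\|_\infty\big)^2\le CL^2\tau .
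\]

Third, let $S$ be the image under $\pi_L$ of a smallest $L\tau$-net of $\mathcal{B}_{L/\lambda}$, so that $\log|S|\le C_sm\tau$. The first bound in \eqref{eq:krrtails}, with $A=2L$ and $t+\log|S|$ in place of $t$, gives $\|k-k_\rho\|_2^2\le4\,Ug_k+CL^2\tau$ for all $k\in S$.

Some $k\in S$ satisfies $\|k-f\|_\infty\le L\tau$, and then $Ug_k\le Ug_f+4L^2\tau$. Therefore
\[
\|\pi_{M^*}(\hk)-k_\rho\|_2\le\|f-k_\rho\|_2\le L\tau+\|k-k_\rho\|_2\le CL\sqrt\tau .\qedhere
\]
\end{proof}

\end{document}
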